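# A SHORT CONVERGENCE PROOF OF MART FOR FEASIBLE SYSTEMS OF SIGN-CONSISTENT INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

With the convention $0\log 0=0$, the *entropy* of a vector $x\in\boldsymbol R^n_+$ is

$$\operatorname{ent}x=-\sum_{j=1}^n x_j\log x_j. \tag{1}$$

Given a real $m\times n$ matrix $A$ and a vector $b\in\boldsymbol R^m$, we consider the problem

$$\text{maximize }\operatorname{ent}x\text{ over }F:=\{x\in\boldsymbol R^n_+\mid Ax\leqslant b\}. \tag{2}$$

MART (Multiplicative Algebraic Reconstruction Technique) handles one constraint at a time by an explicit multiplicative correction. It originated in image reconstruction [9], and its convergence for equality constraints is treated in [6], [11]. Censor, De Pierro, Elfving, Herman and Iusem [3, Theorem 2] proved that its version for inequalities converges to the solution of (2). They assume that:

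- $F$ is nonempty;
- each row of $A$ is nonzero, with entries of modulus at most one that agree in sign with its nonzero right-hand side;
- the rows are visited almost cyclically;
- the relaxation parameters stay in an interval $[\varepsilon,1]$, $\varepsilon>0$.

We give a short proof of this theorem under exactly these assumptions.

The proof in [3] represents MART as an underrelaxed form of Bregman's method [2], [4]. The relaxation parameters so obtained need not stay away from zero. The convergence proof of De Pierro and Iusem [7] therefore has to be reopened, with two of its propositions proved again and the rest imported. Underrelaxation and closed-form steps are also treated in [5, Sections 6.8–6.9]. Another route is the general theory of dual coordinate ascent for strictly convex costs, developed by Tseng and Bertsekas [12] for inexact line searches and by Kiwiel [10] for a free order of the rows. On that route one must check that the MART step is admissible and then rely on a general convergence theorem. (Our account of [10] and [12] rests on their abstracts; we have not compared their proofs with ours line by line.)

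The simplification comes from one estimate, which shows that the *dual* steps of MART tend to zero. A dual step is the minimum of a multiplier and a relaxed logarithmic residual. Near a cluster point at which a row is not tight, the residual stays away from zero, so the minimum must be the multiplier. This single observation gives both feasibility and complementary slackness.

The other ingredients are known. The monotone dual function, the duality identity (10) and the use of complementary slackness at cluster points belong to the analysis of Bregman's method [2], [4], [7]. Bounding an exponential by convexity is the usual device of iterative scaling [6], and it is applied to inequality constraints in [8]. The difference of dual values that we estimate is used in [3, Lemma A] to show that the dual steps are bounded. No result of these papers is needed below.

Section 2 describes the algorithm, and Sections 3 and 4 contain the whole proof. Section 5 compares it with that of [3]. An Appendix, on which the main proof does not depend, weakens the assumption on the order of the rows.

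## 2. MART for inequalities

Write $a^i$ for the $i$th row of $A$, $e^i$ for the $i$th unit vector of $\boldsymbol R^m$, and $\sigma_i$ for the sign of $b_i$. Throughout the paper $F\neq\emptyset$ and, for every $i$,

$$a^i\neq0,\qquad b_i\neq0,\qquad 0\leqslant\sigma_i a^i_j\leqslant1\quad(1\leqslant j\leqslant n). \tag{3}$$

This combines conditions (5) and (6) of [3]. The relaxation parameters satisfy

$$0<\varepsilon\leqslant\lambda_k\leqslant1. \tag{4}$$

Step $k$ uses the row $i(k)$. The *control* $\{i(k)\}$ is *almost cyclic* if there is an $r$ such that, for each $k$, every row occurs among $i(k),\ldots,i(k+r)$.

*The algorithm.* Take any $z^0\in\boldsymbol R^m_+$ and set $x^0_j=\exp(-(A^Tz^0)_j-1)$. For $k\geqslant0$, with $i=i(k)$, put

$$c_k=\lambda_k\sigma_i\log\frac{b_i}{\langle a^i,x^k\rangle},\qquad d_k=\min\{z^k_i,c_k\}, \tag{5}$$

$$x^{k+1}_j=x^k_j\exp(d_ka^i_j)\quad(1\leqslant j\leqslant n),\qquad z^{k+1}=z^k-d_ke^i. \tag{6}$$

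By induction the iteration is well defined and

$$z^k\geqslant0,\qquad x^k_j=\exp(-(A^Tz^k)_j-1)>0. \tag{7}$$

## 3. The dual steps tend to zero

For $y\geqslant0$ and $x>0$ let

$$D(y,x):=\sum_{j=1}^n\Big(y_j\log\frac{y_j}{x_j}-y_j+x_j\Big). \tag{8}$$

If $y_j=0$, the $j$th term equals $x_j$. Otherwise its derivative in $x_j$ is $1-y_j/x_j$, so it decreases to $0$ at $x_j=y_j$ and then increases to $+\infty$. Hence, for fixed $y$, the function $D(y,\cdot)$ is nonnegative, has bounded sublevel sets, and tends to $0$ if and only if $x\to y$.

Define the dual values

$$g_k:=\sum_{j=1}^nx^k_j+\langle b,z^k\rangle. \tag{9}$$

Inserting $\log x^k_j=-(A^Tz^k)_j-1$ in (8) gives

$$g_k-\operatorname{ent}y=D(y,x^k)+\langle z^k,b-Ay\rangle\qquad\text{for all }y\in\boldsymbol R^n_+. \tag{10}$$

For $y\in F$, both terms on the right are nonnegative.

LEMMA 1. *Under* (3), (4) *and* $F\neq\emptyset$, *for any control,* $\{g_k\}$ *is nonincreasing,* $\{x^k\}$ *is bounded, and* $d_k\to0$.

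*Proof.* Fix $k$ and put

$$i=i(k),\qquad t=\sigma_id_k,\qquad \beta=|b_i|,\qquad p=|\langle a^i,x^k\rangle|=\sum_j|a^i_j|x^k_j.$$

Since $z^k_i\geqslant0$, the step $d_k$ lies between $0$ and $c_k$. Since $0<\lambda_k\leqslant1$, it follows that $e^t$ lies between $1$ and $\beta/p$. Thus $(e^t-1)(\beta-pe^t)\geqslant0$, which after division by $e^t$ reads

$$p(e^t-1)\leqslant\beta(1-e^{-t}).$$

By convexity, $e^{wt}-1\leqslant w(e^t-1)$ for $0\leqslant w\leqslant1$. Therefore

$$g_{k+1}-g_k=\sum_jx^k_j\big(e^{|a^i_j|t}-1\big)-\beta t\;\leqslant\;p(e^t-1)-\beta t\;\leqslant\;-\beta\,(e^{-t}-1+t). \tag{11}$$

The function $e^{-t}-1+t$ is convex, vanishes at $0$ and is positive elsewhere. In particular $\{g_k\}$ is nonincreasing. For a fixed $y\in F$, (10) now gives

$$0\leqslant D(y,x^k)\leqslant g_k-\operatorname{ent}y\leqslant g_0-\operatorname{ent}y.$$

So $\{x^k\}$ is bounded and $\{g_k\}$ converges. The left side of (11) then tends to $0$, and $\beta\geqslant\min_i|b_i|>0$, which forces $|d_k|=|t|\to0$. ∎

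LEMMA 2. *Under the same assumptions, let* $l_s\to\infty$ *be steps that all use one row* $i$. *Suppose that* $x^{l_s}\to\bar x$ *and* $\langle a^i,\bar x\rangle\neq b_i$. *Then* $\langle a^i,\bar x\rangle<b_i$, *and* $z^{l_s}_i=d_{l_s}$ *for all large* $s$.

*Proof.* By (3) and (5), $c_{l_s}/\lambda_{l_s}$ tends to a nonzero, possibly infinite, limit with the sign of $b_i-\langle a^i,\bar x\rangle$. As $\lambda_{l_s}\geqslant\varepsilon$, the numbers $c_{l_s}$ eventually stay away from zero, whereas $d_{l_s}\to0$. For large $s$ the minimum in (5) is therefore not $c_{l_s}$, that is,

$$0\leqslant z^{l_s}_i=d_{l_s}<c_{l_s}.$$

In particular the limit above is positive. ∎

## 4. Convergence to the maximum entropy solution

THEOREM 1 ([3, Theorem 2]). *Assume* (3), (4) *and* $F\neq\emptyset$, *and let the control be almost cyclic. Then, for every* $z^0\in\boldsymbol R^m_+$, *the sequence* $\{x^k\}$ *of Section* 2 *converges to the unique maximizer of* $\operatorname{ent}x$ *over* $F$.

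*Proof.* Let $x^{k_s}\to\bar x$ be any convergent subsequence, and put $v=b-A\bar x$. We claim that

$$v\geqslant0\qquad\text{and}\qquad\langle z^{k_s},v\rangle\to0. \tag{12}$$

Fix $i$ with $v_i\neq0$, and let $l_s$ be the first step from $k_s$ on that uses row $i$. Then $z^{l_s}_i=z^{k_s}_i$. Moreover $x^{l_s}\to\bar x$, since by (6) and Lemma 1 each ratio $x^{l_s}_j/x^{k_s}_j$ is a product of at most $r$ factors tending to $1$. Lemma 2 gives $v_i>0$ and, for large $s$, $z^{k_s}_i=d_{l_s}\to0$. Rows with $v_i=0$ contribute nothing to the inner product, so (12) holds.

Thus $\bar x\in F$, and (10) with $y=\bar x$ shows that $g_{k_s}\to\operatorname{ent}\bar x$. But (10) also gives $\operatorname{ent}y\leqslant g_{k_s}$ for every $y\in F$. Hence $\bar x$ maximizes the entropy over $F$. By strict concavity there is at most one maximizer. The bounded sequence $\{x^k\}$ therefore has exactly one cluster point, and converges to it. ∎

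## 5. Conclusions

The proof consists of the identity (10), the estimate (11), and an inspection of the minimum in (5). It uses no Bregman projections, no axioms for Bregman functions or zone consistency, no auxiliary relaxation parameters, and no duality theorem. Lemma 2 and the verification of (12) take the place of the separate arguments for feasibility and complementarity in the Appendix of [3].

No positive feasible point and no dual solution is assumed. Indeed, if the maximizer has a zero component, then (7) shows that $\{z^k\}$ is unbounded. This does no harm, because (12) pairs $z^k$ with the fixed vector $v$, and the multipliers of the tight rows drop out.

## Appendix

Almost cyclicity was used only to obtain (12). We show that the same two lemmas give (12) for a free order of the rows. Convergence of dual coordinate ascent under such orders is the subject of [10], and we claim no priority for the statement. The idea of trapping the iterates near a cluster point is familiar from random projection methods; see, e.g., [1].

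THEOREM 1′. *Assume* (3), (4) *and* $F\neq\emptyset$, *and let every row be used infinitely often. Then the conclusion of Theorem* 1 *holds.*

*Proof.* Let $x^{k_s}\to\bar x$, $v=b-A\bar x$ and $\delta_k=D(\bar x,x^k)$. It suffices to prove (12). There are $\eta>0$ and $N$ such that, with $i=i(l)$,

$$l\geqslant N,\quad\delta_l<\eta,\quad v_i\neq0\qquad\Longrightarrow\qquad v_i>0\ \text{ and }\ z^{l+1}_i=0. \tag{A1}$$

Otherwise the conclusion of (A1) would fail along steps $l_s\to\infty$ that use a single row $i$ with $v_i\neq0$ and satisfy $\delta_{l_s}\to0$. Then $x^{l_s}\to\bar x$, and Lemma 2 gives a contradiction.

Put $\gamma_k=\sup_{q\geqslant k}|d_q|$. Since $\delta_{k_s}\to0$ and $\gamma_k\to0$, we can fix $k\geqslant N$ with

$$\delta_k+\gamma_k\sum_i|v_i|<\eta.$$

We show by induction that $\delta_l<\eta$ for all $l\geqslant k$. Suppose this holds at the steps $k,\ldots,l-1$, and let $v_i\neq0$. By (A1), each of these steps that uses row $i$ leaves its multiplier equal to zero. That multiplier thus changes at most once, so $|z^k_i-z^l_i|\leqslant\gamma_k$. From $g_l\leqslant g_k$ and (10) with $y=\bar x$ we obtain

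$$\delta_l\leqslant\delta_k+\langle z^k-z^l,v\rangle\leqslant\delta_k+\gamma_k\sum_i|v_i|<\eta, \tag{A2}$$

which completes the induction.

Hence (A1) applies at every step from $k$ on that uses a row with $v_i\neq0$. Every row is used after step $k$, so $v\geqslant0$ and $\langle z^l,v\rangle=0$ for all large $l$. This proves (12). ∎
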